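\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\unif}{\mathbf u}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{A Short Proof of the Sample Complexity of\\ Replicable Uniformity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Gao, Kane, Liu, and Ye showed that $\rho$-replicable uniformity testing over $[n]$ at distance $\eps$ has sample complexity $\tilde\Theta(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$. We give a short proof of this theorem that also removes the logarithmic factors. The lower bound has two steps. First, a majority vote over three runs turns a replicable tester into a statistic with standard deviation at most $\rho$ on every input. Second, we let the input distribution take a simple random walk and apply the textbook $\chi^2$ calculation for uniformity testing to each step. This argument uses no symmetrization, Poissonization, mutual information, or mixing times. With one more lemma, we also obtain the tight lower bound for replicable closeness testing.
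\end{abstract}

\section{Introduction}

An algorithm is replicable if rerunning it on fresh data, with the same coins, rarely changes its answer. The notion is due to Impagliazzo, Lei, Pitassi, and Sorrell.

\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\A$ with random seed $r$ is $\rho$-replicable if $\Pr_{r,S,S'}[\A(S;r)\neq\A(S';r)]\le\rho$ for every input distribution, where $S$ and $S'$ are two independent sequences of i.i.d.\ samples from that distribution.
\end{definition}

We study the cost of this requirement in distribution testing. A tester has to be correct only on inputs that satisfy a promise, but it has to be replicable on all inputs.

\begin{definition}[$(\eps,\rho)$-Replicable Testing]
Let $n\ge2$ and $\eps,\rho\in(0,1/4)$. An $(\eps,\rho)$-replicable tester is a $\rho$-replicable algorithm that accepts with probability at least $2/3$ in the completeness case and rejects with probability at least $2/3$ in the soundness case.
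(a) In uniformity testing, the input is a distribution $\p$ over $[n]$. The two cases are $\p=\unif$ and $\dtv(\p,\unif)\ge\eps$, where $\unif$ is uniform.
(b) In closeness testing, the input is a pair $\p,\q$ over $[n]$, and a sample consists of one independent draw from each. The two cases are $\p=\q$ and $\dtv(\p,\q)\ge\eps$.
\end{definition}

Without replicability, uniformity testing takes $\Theta(\sqrt n\,\eps^{-2})$ samples; see \cite{Pan08} and the survey \cite{Can22}. The replicable problem for $n=2$ was treated in \cite{ILPS22}. For general $n$, Liu and Ye \cite{LY24} gave a tester using $\tilde O(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$ samples. They also proved a nearly matching lower bound for testers that are invariant under relabeling the domain.

We know of two proofs of the lower bound for arbitrary testers. Diakonikolas, Gao, Kane, Liu, and Ye \cite{DGKLY25} Poissonize, prove a mutual information bound, and analyze the mixing time of a Markov chain on sample counts. In concurrent work, Aamand, Aliakbarpour, Chen, Narayanan, and Silwal \cite{AACNS25} gave a simpler argument. They put the tester in a canonical, label-invariant form and then chain through a sequence of priors. Their bound loses a factor of $\log^2 n$ in the first term unless $n\ge\eps^{-6}\rho^{-2}$. Both proofs must overcome the same two obstacles. They must show that the tester behaves alike on different distributions drawn from one prior, and they must show that two nearby \emph{mixtures} are indistinguishable. Neither obstacle arises in the proof given here.

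\subsection{Our Results}

Our main contribution is a new proof of \cite[Theorem 1.3]{DGKLY25}. It covers the full range of parameters and is tight up to absolute constants.

\begin{theorem}[Replicable Uniformity Testing]\label{thm:main}
For $(\eps,\rho)$-replicable uniformity testing over $[n]$,
$\Theta(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$ samples are necessary and sufficient.
\end{theorem}

The lower bound is the part contributed by \cite{DGKLY25}. We prove both of its terms in Sections~\ref{sec:seed} and~\ref{sec:unif}, using only elementary inequalities and the expected duration of gambler's ruin. For the upper bound, \cite{DGKLY25} quote the tester of \cite{LY24}, and doing the same would recover their statement. Section~\ref{sec:upper} serves only to remove the logarithms from that side.

The first step of our proof applies to any testing problem. As a supplement, we use it to remove the logarithms from the other lower bound of \cite{DGKLY25}.

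\begin{theorem}[Replicable Closeness Testing]\label{thm:close}
Every $(\eps,\rho)$-replicable closeness tester over $[n]$ uses
$\Omega(n^{2/3}\eps^{-4/3}\rho^{-2/3}+\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$ samples.
\end{theorem}

This matches the upper bounds of \cite{DGKLY25,AACNS25}. The first and third terms were already obtained without logarithmic loss in \cite{AACNS25}.

\subsection{Technical Overview}

\paragraph{Lower Bounds}
Run the tester three times with a shared seed, take the majority, and average over the seed. The result is a statistic with standard deviation at most $\rho$ under every input. Its mean drops by a constant between the uniform distribution and any far distribution. By Cauchy--Schwarz, a random perturbation of the input moves this mean, on average, by at most $\rho\sqrt{\chi^2}$. Here $\chi^2$ measures how visible the perturbation is in the samples. Hence any walk that leads from uniform to far in $O(1/\rho)$ steps contains a visible step.

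A straight walk covers distance $\eps$ with steps of size $\eps\rho$. Seeing such a step takes about $(\eps\rho)^{-2}$ samples, which gives one term of the bound. For the other term, we draw \emph{fresh random signs at every step}. This walk diffuses, so it needs steps of size $\eps\sqrt\rho$. Conditioned on the past, each step is the classical hard instance of Paninski \cite{Pan08}, centered at the current distribution. Seeing it takes about $\sqrt n/(\eps\sqrt\rho)^2$ samples, as required. Every comparison has a single fixed distribution on one side, so replicability applies to it directly.

Several ingredients have precedents. Averaging over the seed and chaining through $O(1/\rho)$ steps appear in \cite{AACNS25}, and interpolating between the two cases goes back to \cite{ILPS22}. Feldman, Lyu, and Talwar \cite{FLT26} remark that a majority of three runs sharpens their information bound for replicable algorithms. The $\chi^2$ calculation is Ingster's method as used in \cite{Pan08}. Walks that freeze coordinates at the boundary of a cube are familiar from discrepancy theory \cite{LM15}. What we add is the variance bound and the use of a diffusing input in place of a fixed sequence of priors.

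\paragraph{Upper Bound}
Like \cite{LY24}, we compare the empirical distance statistic of \cite{DGPP18} with a random threshold. With at most $n$ samples, its variance can grow with its mean. Taking a square root, the usual variance-stabilizing transform for counts, removes this difficulty.

\section{Preliminaries}

\subsection{Notation}
We write $m$ for the worst-case number of samples of a tester, and we identify acceptance with $1$ and rejection with $0$. The symbols $\E_\p$ and $\Var_\p$ refer to i.i.d.\ samples from $\p$. Logarithms are natural, and all implied constants are absolute. For discrete distributions $P,Q$ with $P$ of full support,
\[
\chi^2(Q\|P)=\sum_s\frac{(Q(s)-P(s))^2}{P(s)}=\sum_s\frac{Q(s)^2}{P(s)}-1 .
\]

\subsection{Probability}

\begin{fact}[Hammersley--Chapman--Robbins]\label{fact:hcr}
For bounded $f$, we have $(\E_Qf-\E_Pf)^2\le\Var_P[f]\cdot\chi^2(Q\|P)$.
\end{fact}
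\begin{proof}
Apply Cauchy--Schwarz to $\E_Qf-\E_Pf=\E_P[(f-\E_Pf)(Q/P-1)]$.
\end{proof}

\begin{fact}[Gambler's Ruin; see {\cite[Section 2.1]{LP17}}]\label{fact:ruin}
For an integer $K\ge1$, simple random walk on $\mathbb Z$ started at $0$ first reaches $\{-K,K\}$ after $K^2$ steps in expectation.
\end{fact}

\begin{fact}[Efron--Stein; see {\cite[Theorem 3.1]{BLM13}}]\label{fact:es}
Let $Z,Z_1,\dots,Z_m$ be bounded functions of $m$ independent variables, where $Z_\ell$ does not depend on the $\ell$-th variable. Then $\Var[Z]\le\sum_\ell\E(Z-Z_\ell)^2$.
\end{fact}

\section{Replicable Uniformity Testing Algorithm}\label{sec:upper}

This section proves the upper bound in Theorem~\ref{thm:main}; the lower bounds do not depend on it. Let $T_i$ be the number of times $i$ occurs among $m$ samples. As in \cite{LY24}, we start from a result on non-replicable testing.

\begin{lemma}[Expectation Gap; {\cite[Lemma 4]{DGPP18}}]\label{lem:gap}
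There is an absolute constant $c\in(0,1)$ such that the following holds for $m\ge6$ and $n\ge2$. Let $D=\frac12\sum_i|T_i/m-1/n|$. If $\dtv(\p,\unif)\ge\eps$, then
\[
\E_\p D-\E_\unif D\ \ge\ c\cdot
\begin{cases}
\eps^2m^2/n^2 & \text{if } m\le n,\\
\min(\eps^2\sqrt{m/n},\,\eps) & \text{if } m>n.
\end{cases}
\]
\end{lemma}

Define
\[
Z=\sum_i\big(T_i-\max(1,m/n)\big)_+,\qquad \mu(\p)=\E_\p Z,\qquad
\psi(z)=\begin{cases}\sqrt z&\text{if } m\le n,\\ z/\sqrt m&\text{if } m>n.\end{cases}
\]

\begin{algorithm}[H]
\caption{\textsc{RepUniformityTester}}
\begin{algorithmic}[1]
\State Draw $m=\lceil 36c^{-2}(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})\rceil$ samples and compute $Z$.
\State Draw the seed $r$ uniformly from $[0,3/\rho]$.
\State Accept if $\psi(Z)\le\psi(\mu(\unif))+r$, and reject otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
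We claim that
\begin{align}
\E_\p\big(\psi(Z)-\psi(\mu(\p))\big)^2&\le2 &&\text{for every }\p,\label{eq:conc}\\
\psi(\mu(\p))-\psi(\mu(\unif))&\ge\tfrac c2\min\big(\eps^2m/\sqrt n,\ \eps\sqrt m\big)\ge3/\rho &&\text{if }\dtv(\p,\unif)\ge\eps.\label{eq:sep}
\end{align}
The last inequality holds by the choice of $m$. Let $Z_\ell$ be the sum defining $Z$ with the $\ell$-th sample left out of the counts, so that $0\le Z-Z_\ell\le1$.

If $m>n$, then $\Var_\p[Z]\le m$ by Fact~\ref{fact:es}, which gives \eqref{eq:conc}. Also $Z=mD$, so Lemma~\ref{lem:gap} gives \eqref{eq:sep}.

If $m\le n$, then $Z_\ell\ne Z$ only for samples whose value is repeated, and there are at most $2Z$ of these. Hence $\Var_\p[Z]\le2\mu(\p)$, and \eqref{eq:conc} follows from $|\sqrt Z-\sqrt\mu|\le|Z-\mu|/\sqrt\mu$. Next, $nD$ is the number of unseen elements, which equals $n-m+Z$. So a far $\p$ has $\mu(\p)\ge\mu(\unif)+G$, where $G=c\eps^2m^2/n$. Since $Z$ is at most the number of colliding pairs, $\mu(\unif)\le m^2/(2n)$. Thus $\mu(\unif)+G\le m^2/n$, and $\sqrt{\mu(\unif)+G}-\sqrt{\mu(\unif)}\ge G\sqrt n/(2m)$. This gives \eqref{eq:sep}.

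Now consider the ideal answer obtained by using $\mu(\p)$ in place of $Z$. It depends only on $\p$ and $r$, and by \eqref{eq:sep} it is almost surely correct in both cases. The tester departs from it only when the threshold falls between $\psi(Z)$ and $\psi(\mu(\p))$. By \eqref{eq:conc}, this has probability at most $\sqrt2\,\rho/3<\rho/2$. Correctness follows, and a union bound over two runs gives replicability.
\end{proof}

\section{Lower Bounds for Replicable Testing}

We first replace the tester by a statistic of small variance, and then bound the number of samples that such a statistic needs.

\subsection{From Replicability to Small Variance}\label{sec:seed}

\begin{definition}[Stable Statistic]
A $\rho$-stable statistic for a testing problem is a function $f$ of $M$ samples, with values in $[0,1]$, such that
(a) its variance is at most $\rho^2$ under every input, and
(b) its mean is at least $13/24$ in the completeness case and at most $11/24$ in the soundness case.
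\end{definition}

\begin{lemma}[Majority of Three]\label{lem:maj}
An $(\eps,\rho)$-replicable tester with $m$ samples yields a $\rho$-stable statistic with $M=3m$ samples.
\end{lemma}

\begin{proof}
Split the samples into three blocks $S_1,S_2,S_3$ of size $m$, and set
\[
B_r=\operatorname{Majority}\big(\A(S_1;r),\A(S_2;r),\A(S_3;r)\big),\qquad f=\E_r B_r .
\]
Fix an input, and let $a=a(r)$ be the probability that $\A$ accepts with seed $r$. Replicability says that $\E_r[2a(1-a)]\le\rho$. For fixed $r$, the bit $B_r$ is $1$ with probability $a^2(3-2a)$ and $0$ with probability $(1-a)^2(1+2a)$. Since $(3-2a)(1+2a)\le4$, its standard deviation is at most $2a(1-a)$. The triangle inequality in $L^2$ now gives
\[
\sqrt{\Var[f]}\le\E_r\sqrt{\Var[B_r]}\le\E_r[2a(1-a)]\le\rho .
\]
Moreover, $|a^2(3-2a)-a|=a(1-a)|2a-1|\le a(1-a)$. So the mean of $f$ is within $\rho/2<1/8$ of the acceptance probability $\E_r a$. This proves (b), as $2/3-1/8=13/24$ and $1/3+1/8=11/24$.
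\end{proof}

\subsection{Lower Bound for Replicable Uniformity Testing}\label{sec:unif}

By Lemma~\ref{lem:maj}, the following proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:unif}
Every $\rho$-stable statistic $f$ for uniformity testing has $M=\Omega(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$.
\end{proposition}

Our walks take place in the following cube of distributions.

\begin{definition}[Uniformity Hard Instances]
Let $k=\lfloor n/2\rfloor$ and $b=7\eps/2<7/8$. For $x\in[-b,b]^k$, define
\[
\p_x(2i-1)=\frac{1+x_i}{n},\qquad \p_x(2i)=\frac{1-x_i}{n}\qquad(i\in[k]),
\]
and set $\p_x(n)=1/n$ if $n$ is odd.
\end{definition}

Note that $n/3\le k\le n/2$, that $\p_0=\unif$, and that $\dtv(\p_x,\unif)=\|x\|_1/n$. Write $F(x)=\E_{\p_x}f$.

\begin{lemma}[One Step]\label{lem:step}
Fix $x\in[-b,b]^k$, and let $w_i=\frac{2M}{n(1-x_i^2)}\le\frac{9M}{n}$. Let $\Delta$ be a random vector with $x+\Delta\in[-b,b]^k$, and let $\Delta'$ be an independent copy of it. Then
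\[
\big(\E F(x+\Delta)-F(x)\big)^2\le\rho^2\Big(\E\exp\Big(\sum_iw_i\Delta_i\Delta_i'\Big)-1\Big).
\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:hcr} to $P=\p_x^{\otimes M}$ and $Q=\E_\Delta[\p_{x+\Delta}^{\otimes M}]$. We have $\Var_P[f]\le\rho^2$. Expanding the square in $\sum_s Q(s)^2/P(s)$ gives
\[
1+\chi^2(Q\|P)
=\E\Big(\sum_{j=1}^n\frac{\p_{x+\Delta}(j)\,\p_{x+\Delta'}(j)}{\p_x(j)}\Big)^{M}
=\E\Big(1+\sum_{i=1}^k\frac{2\Delta_i\Delta_i'}{n(1-x_i^2)}\Big)^{M}.
\]
The base of the power is nonnegative, so the lemma follows from $1+z\le e^z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Consider any Markov chain $x^0=0,x^1,\dots,x^L$ in $[-b,b]^k$ such that $L=O(1/\rho)$ and $\p_{x^L}$ is $\eps$-far from uniform with probability at least $23/24$. Then $F(x^0)\ge13/24$, while $\E F(x^L)\le11/24+1/24$. So there are a time and a state $x$ from which the next step $\Delta$ lowers $F$ by at least $1/(24L)=\Omega(\rho)$ in expectation. By Lemma~\ref{lem:step}, this step satisfies
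\begin{equation}\label{eq:visible}
\log\E\exp\Big(\sum_iw_i\Delta_i\Delta_i'\Big)=\Omega(1).
\end{equation}
We apply this to two chains.

\paragraph{The Straight Walk.}
Let $L=\lceil1/\rho\rceil$, and add $b/L\le b\rho$ to every coordinate at each step. The walk ends at distance $kb/n\ge\eps$ from uniform. The left side of \eqref{eq:visible} is at most $k(9M/n)(b\rho)^2=O(M\eps^2\rho^2)$. Hence $M=\Omega(\eps^{-2}\rho^{-2})$.

\paragraph{The Random Walk.}
Let $K=\lceil\rho^{-1/2}\rceil$, $\delta=b/K\le b\sqrt\rho$, and $L=168K^2=O(1/\rho)$. Each coordinate independently takes uniformly random steps $\pm\delta$ until it reaches $\pm b$, where it freezes. By Fact~\ref{fact:ruin} and Markov's inequality, a given coordinate is unfrozen at time $L$ with probability at most $1/168$. By Markov's inequality again, with probability at least $23/24$ at most $k/7$ coordinates are unfrozen. In that event the distance from uniform is at least $(6k/7)\,b/n=3\eps k/n\ge\eps$.

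From any state, the products $\Delta_i\Delta_i'$ are independent, and each is either zero or uniform on $\{\pm\delta^2\}$. Since $\cosh z\le e^{z^2/2}$, the left side of \eqref{eq:visible} is at most
\[
\sum_i\log\cosh(w_i\delta^2)\le\frac k2\Big(\frac{9M\delta^2}{n}\Big)^2=O\Big(\frac{M^2\eps^4\rho^2}{n}\Big).
\]
Hence $M=\Omega(\sqrt n\,\eps^{-2}\rho^{-1})$. This proves the proposition, and with it Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower Bound for Replicable Closeness Testing}

It remains to prove the supplementary Theorem~\ref{thm:close}. Its first term comes from hiding light elements among heavy ones \cite{CDVV14,DK16}, and here we do compare two mixtures. We use a paired version of the instance of \cite{DGKLY25} and follow their outline, with the next lemma in place of their mixing time analysis.

The lemma is a case of the tensorization of maximal correlation \cite{Wit75}. It can be read as a spectral gap for the sample walk of \cite{DGKLY25}, who mention a direct eigenvalue analysis in a footnote. An analogous inequality for mutual information is used in \cite{FLT26}.

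\begin{lemma}[Variance under a Product Prior]\label{lem:var}
Let $(\theta_i,T_i)$, $i\in[k]$, be independent pairs of discrete random variables with $\Pr[T_i=0\mid\theta_i]\ge\alpha$. Then every bounded $g=g(T)$ satisfies $\E\Var[g\mid\theta]\ge\alpha\Var[g]$.
\end{lemma}

\begin{proof}
For $k=1$, let $T,T'$ be i.i.d.\ given $\theta$. Keeping only the outcomes with $T=0$ or $T'=0$, we get
\[
\E\Var[g\mid\theta]=\tfrac12\E\big(g(T)-g(T')\big)^2\ge\alpha\,\E\big(g(T)-g(0)\big)^2\ge\alpha\Var[g].
\]
In general, let $g_i=\E[g\mid T_{\le i}]$ and $d_i=\E[g\mid\theta,T_{\le i}]-\E[g\mid\theta,T_{<i}]$. Independence of the pairs gives $\E[d_i\mid\theta_i,T_{\le i}]=g_i-\E[g_i\mid\theta_i,T_{<i}]$. By orthogonality of martingale differences, Jensen's inequality, and the case $k=1$,
\[
\E\Var[g\mid\theta]=\sum_i\E d_i^2\ge\sum_i\E\Var[g_i\mid\theta_i,T_{<i}]\ge\alpha\sum_i\E\Var[g_i\mid T_{<i}]=\alpha\Var[g].\qedhere
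\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:close}]
Let $f$ be the $\rho$-stable statistic from Lemma~\ref{lem:maj}. Fixing $\q=\unif$ and averaging $f$ over the draws from $\q$ gives a $\rho$-stable statistic for uniformity. So Proposition~\ref{prop:unif} yields the last two terms.

Put $k=\lfloor n/2\rfloor$, $N=M+100\rho^{-2}$, and $\pi=N/k$. Then $N>1600$, and $N=O(M)$ by the bound just proved. If $\pi>1/4$, then $M=\Omega(n)$, so $M^3=\Omega(nM^2)=\Omega(n^2\eps^{-4}\rho^{-2})$ and we are done. Assume therefore that $\pi\le1/4$, and put $\lambda=8\eps\pi\le1/2$.

\paragraph{The Hard Instance.}
Fix $\xi\in[0,1]$. Independently for each $i\in[k]$, let $\theta_i=0$ with probability $\pi$, and let $\theta_i$ be a uniform sign otherwise. Call pair $i$ heavy if $\theta_i=0$. Give $(\p(2i-1),\p(2i),\q(2i-1),\q(2i))$ the weights
\[
(1,1,1,1)\ \text{ if }\theta_i=0,\qquad
\lambda\,(1+\theta_i\xi,\ 1-\theta_i\xi,\ 1-\theta_i\xi,\ 1+\theta_i\xi)\ \text{ otherwise},
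\]
and normalize to obtain distributions $\p,\q$ supported on $[2k]$. If $\xi=0$, then $\p=\q$. By Chebyshev's inequality, the number $H$ of heavy pairs is at most $2N\le k/2$ except with probability $1/N$. In that event, $\xi=1$ gives
\[
\dtv(\p,\q)=\frac{\lambda(k-H)}{H+\lambda(k-H)}\ge\frac{4\eps N}{2N+4\eps N}\ge\eps .
\]

\paragraph{Poissonization.}
Given $\theta$, let the vectors $T_i\in\mathbb N^4$ have independent Poisson entries whose means are the weights above. Unconditionally, the $T_i$ are i.i.d.; call their law $P_\xi$. View $T=(T_i)_i$ as two multisets of draws, one from $\p$ and one from $\q$. Let $g(T)$ be the average of $f$ over the first $M$ draws of each, taken in uniformly random order. Set $g(T)=0$ if either multiset has fewer than $M$ draws. In each multiset, the number of draws from heavy pairs has mean $2N$ and variance at most $6N$. So such a shortage has probability at most $12/N\le\rho^2$.

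Given $\theta$ and the sizes of the two multisets, the randomly ordered draws are i.i.d.\ from $\p$ and $\q$. Hence, if there is no shortage, $g$ has conditional mean $\E_{\p,\q}f$ and conditional variance at most $\rho^2$. It follows that $\E\Var[g\mid\theta]\le\E(g-\E_{\p,\q}f)^2\le2\rho^2$. Lemma~\ref{lem:var} with $\alpha=e^{-4}$ gives $\Var[g]\le2e^4\rho^2$ for every $\xi$.

Between $\xi=0$ and $\xi=1$, the mean of $g$ drops by at least $1/12-13/N>1/24$. Cutting $[0,1]$ into $\lceil1/\rho\rceil$ equal intervals, we find $\xi,\xi'$ with $|\xi-\xi'|\le\rho$ whose means differ by $\Omega(\rho)$. Since $1+\chi^2$ is multiplicative over products, Fact~\ref{fact:hcr} yields
\begin{equation}\label{eq:close}
k\cdot\chi^2(P_{\xi'}\|P_\xi)=\Omega(1).
\end{equation}

\paragraph{The Divergence of One Pair.}
For $t\in\mathbb N^4$, write $t!=\prod_j t_j!$, $u=t_1+t_4$, $v=t_2+t_3$, and $s=u+v$. Then
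\[
P_\xi(t)=\frac{\pi e^{-4}+(1-\pi)e^{-4\lambda}\lambda^sh_t(\xi)}{t!},\qquad
h_t(\xi)=\frac{(1+\xi)^u(1-\xi)^v+(1-\xi)^u(1+\xi)^v}{2}.
\]
If $s\le1$, then $h_t\equiv1$. In general, $|h_t'|\le s2^{s-1}\le4^s$ on $[0,1]$. We have $P_\xi(t)\ge\pi e^{-4}/t!$, and the sum of $1/t!$ over all $t$ with a given $s$ is $4^s/s!$. Therefore
\[
\chi^2(P_{\xi'}\|P_\xi)\le\frac{e^4\rho^2}{\pi}\sum_{s\ge2}\frac{(64\lambda^2)^s}{s!}
=O\Big(\frac{\rho^2\lambda^4}{\pi}\Big)=O\Big(\frac{\rho^2\eps^4N^3}{k^3}\Big).
\]
Together with \eqref{eq:close}, this gives $N=\Omega(n^{2/3}\eps^{-4/3}\rho^{-2/3})$. The theorem follows because $N=O(M)$.
\end{proof}

\end{document}
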